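# The rank of trace norm regularized matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the rank of trace norm regularized matrix completion when the regularization parameter lies below the noise level. This rank is also the number of spectral constraints needed to solve the sparse dual problem exactly. Suppose that a fraction $p$ of the entries of an $n\times n$ low rank matrix is observed with Gaussian noise. Over a polynomial range of sampling rates, we prove that every solution has rank $n^{1+o(1)}p^{3/5}$. This is polynomially larger than the number $np$ of observations per row, and polynomially smaller than the Barvinok–Pataki bound $np^{1/2}$. Both bounds are obtained by comparing primal and dual estimates of the cost of one additional observation.

## 1 Introduction

Trace norm regularization is the standard convex approach to completing a sparsely observed rating matrix [2, 3]. Scalable algorithms never form the full matrix. They maintain a factorization [5], or build the solution one rank at a time (e.g., [4]). In particular, Xin and Jaakkola [1] add spectral constraints to a sparse dual problem, and each constraint contributes one rank to the primal. The cost of solving the problem exactly is therefore governed by the rank of the optimum.

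This rank is understood when the regularization parameter is a large multiple of the spectral norm of the noise. Under standard assumptions the solution then has essentially the rank of the signal ([7], and [6] for a related estimator). For weaker regularization, the only general estimate we know of is due to Barvinok and Pataki [8, 9]. It says that some solution has rank $O(\sqrt N)$, where $N$ is the number of observations.

More is known for other random semidefinite programs. Integral formulas are available when the constraint matrices are Gaussian [10]. For Max-Cut type relaxations, where only the $n$ diagonal entries are constrained, Hastings [11] predicted rank $n^{2/5}$, and rigorous results have appeared recently [12, 13]. Completion differs in that it has $N\gg n$ dual variables, located at the same random positions as the noise.

We show here that, with $d=np$ observations per row and regularization at any fixed fraction of the noise level, every solution has rank
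$$n^{2/5+o(1)}\,d^{3/5}.$$
The result holds for $n^{3/8}\le d\le n^{1-c}$ and bounded signals of rank at most $dp^{4/5}$ (Theorem 5.1). For example, $d=n^{0.5}$ gives rank $n^{0.7+o(1)}$, even if the signal has rank one.

The exponent has a simple heuristic explanation, parallel to the one for Max-Cut. A solution of rank $r$ must use singular values of the noise that lie a relative distance $(r/n)^{2/3}$ below the largest. Its entries also fluctuate with variance $d/r$. These two costs balance at $r=np^{3/5}$.

The proof studies the effect of one new observation. The dual solution stays close to a multiple of the noise, which bounds the cost of fitting that observation from below. An explicit primal update bounds the cost from above, with the same leading constant. The two estimates are incompatible if the rank is either too small or too large.

Some ingredients have precedents. Trial solutions built from the top eigenvectors of the noise are used in [15]. Leave-one-out arguments are common in high dimensional regression (e.g., [16]). Lemma 4.3 combines the sampling argument for margin bounds [20] with the idea of a stable data dependent prior [17]. Along the way we bound the prediction error; see [14] for related bounds under Gaussian measurements.

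## 2 Trace norm regularization below the noise level

Let $M$ be a fixed $n\times n$ matrix of rank $k\ge0$ with entries bounded by a constant. Each position belongs to the observed set $D$ independently with probability $p$, and $P_D$ sets the other entries to zero. We observe $Y=P_DM+G$, where $G$ has independent standard Gaussian entries on $D$ and vanishes elsewhere. Put $d=np$ and $N=nd$. We study the minimizers $\hat W$ of
$$\tfrac12\|Y-P_DW\|_F^2+\lambda\|W\|_*,\qquad \lambda=2\theta\sqrt d, \tag{1}$$
where $\theta\in(0,1)$ is fixed. Since $\|G\|=(2+o(1))\sqrt d$, the value $\theta=1$ is the noise level. For $M=0$ and fixed $\theta>1$, the solution is zero.

We assume, for a constant $c_0>0$, that
$$n^{3/8}\le d\le n^{1-c_0},\qquad k\le dp^{4/5}.$$
In terms of $\delta=p^{2/5}$, this gives
$$d\ge\delta^{-3/2},\qquad \sqrt k\le\delta\sqrt d,\qquad np^{3/5}=n\delta^{3/2}=d/\delta. \tag{2}$$

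**Notation.** Constants $C,c$, and those implicit in $\lesssim$, do not depend on $n$. We write $A\prec B$ if $A\le n^{\gamma}B$ for every $\gamma>0$ and all large $n$. For random variables this is required with *overwhelming probability*, that is, outside an event whose probability is smaller than any power of $1/n$.

We fix a small $\varepsilon>0$ and set $\eta=n^\varepsilon\delta$. The letter $x$ denotes a deterministic scale in $[\eta,x_0]$, where $x_0$ is a small constant.

Rows and columns form the $2n$ vertices of a bipartite graph, and $a\sim b$ means that the corresponding entry is observed. For an $n\times n$ matrix $B$, let $\tilde B=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}$. The upper right block of a $2n\times2n$ matrix $X$ is $X^{UR}$. We put $H=\tilde G/\sqrt d$.

By Chernoff and union bounds, the following hold with overwhelming probability:

- all degrees are $O(d)$, and $\max|G_{ij}|\le\log n$;
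- for each vertex $v$, $\big|\|He_v\|^2-1\big|\prec d^{-1/2}$ and $|\langle He_v,\tilde Me_v\rangle|\prec1$;
- for all vertex sets $U,U'$,
$$\#\{(a,b)\in U\times U':a\sim b\}\lesssim p|U||U'|+(|U|+|U'|)\log n. \tag{3}$$

We work on these events and on that of Lemma 3.1, and expectations involving resolvents are restricted to them. The solutions of (1) are bounded by polynomials in $n$ and $\|G\|_F$, so the complement has a negligible effect on their moments. When we condition on the data away from a vertex, we retain only the bounds that concern those data.

## 3 A primal-dual comparison

### 3.1 The dual solution

The residual $Q=Y-P_D\hat W$ is the same for all minimizers. It solves the dual problem (cf. [1, 2])
$$\text{maximize }\ \langle Q,Y\rangle-\tfrac12\|Q\|_F^2\quad\text{subject to }\ \|Q\|\le\lambda,\ \ Q=P_DQ.$$
Thus $Q$ is the projection of $Y$ onto a symmetric convex set. It is an odd, 1-Lipschitz function of $Y$.

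Let $\hat W=U\Sigma V^T$ be a measurable choice of minimizer. Set $Z=\binom UV\Sigma^{1/2}$ and $X=ZZ^T$. Then $X$ minimizes
$$J(X_1)=\tfrac12\|Y-P_DX_1^{UR}\|_F^2+\tfrac\lambda2\operatorname{tr}X_1$$
over $X_1\succeq0$, and the minimum $J^*$ is the optimal value of (1). Define $E$ and $S$ by
$$\tilde Q=\theta\sqrt d\,(H+E),\qquad S=2I-H-E.$$
Dual feasibility and complementary slackness give $0\preceq S\preceq4I$ and $SZ=0$. In particular, $\operatorname{rank}\hat W\le\dim\ker S$.

The equation $\lambda X=\tilde QX$ yields $\lambda X_{vv}=\langle\tilde Qe_v,(\tilde Y-\tilde Q)e_v\rangle$. Consequently, with $\beta=(1-\theta)\sqrt d/2$,
$$X_{vv}\le\|\tilde Ye_v\|\lesssim\sqrt d,\qquad X_{vv}=\beta\big(1+O(\sqrt\eta+\|Ee_v\|)\big). \tag{4}$$

For any $Q_0$ supported on $D$, expanding the square shows that
$$J(X_1)=\langle Q_0,Y\rangle-\tfrac12\|Q_0\|_F^2+\tfrac12\|Y-P_DX_1^{UR}-Q_0\|_F^2+\tfrac12\operatorname{tr}\big((\lambda I-\tilde Q_0)X_1\big). \tag{5}$$
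The choice $Q_0=Q$ gives
$$J(X_1)-J^*=\tfrac12\|P_D(X_1-X)^{UR}\|_F^2+\tfrac\lambda4\operatorname{tr}(SX_1). \tag{6}$$

### 3.2 The resolvent of the noise

We use two published results on sparse random matrices: [18, Theorem 2.9 and (2.29)] and [18, Proposition 2.13], the latter taken from [19]. They apply to $G/\sqrt d$ with sparsity parameter $\sqrt d$. Let $m_{sc}(z)=(z-\sqrt{z^2-4})/2$. After substituting $z^2$ for the spectral parameter of [18], they state that
$$\big|\|H\|-2\big|\prec d^{-1}+n^{-2/3}$$
and that, for $z$ in a fixed neighborhood of $2$ with $y=\operatorname{Im}z>0$,
$$\max_{v,w}\big|(zI-H)^{-1}_{vw}-m_{sc}(z)1_{v=w}\big|\prec\frac1{\sqrt d}+\sqrt{\frac{|\operatorname{Im}m_{sc}(z)|}{ny}}+\frac1{ny}. \tag{7}$$

Let $R=(zI-H)^{-1}$ at $z=2+x$. Let $R^{(a)}$ be the same resolvent with vertex $a$ deleted, padded with zeros. With $h=He_a$, the Schur complement formulas are
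$$R_{aa}=\frac1{z-h^TR^{(a)}h},\qquad Re_a=R_{aa}(e_a+R^{(a)}h),\qquad R^{(a)}=R-\frac{Re_ae_a^TR}{R_{aa}}. \tag{8}$$

**Lemma 3.1.** *With overwhelming probability, $R$ is positive definite, $\|R\|\le2/x$, and*
$$R_{vv}=1+O(\sqrt x),\qquad |R_{vw}|\prec d^{-1/2}\ \ (v\ne w),\qquad (R^\ell)_{vv}\lesssim x^{3/2-\ell}\ \ (2\le\ell\le6).$$
*The same estimates hold for each $R^{(a)}$ away from $a$. Moreover, $\operatorname{tr}R^\ell\gtrsim nx^{3/2-\ell}$ for $\ell=2,3$.*

*Proof.* By (2), $\|H\|\le2+x/2$. The imaginary part of (7) at $z=2+x+ix$ then gives $x(R^2)_{vv}\lesssim\sqrt x$. The bounds for higher powers follow from $\|R\|\le2/x$.

Moving $z$ from $2+x$ to $2+x+iy$ therefore changes each entry by $O(y/\sqrt x)$. Take $y=\sqrt{x/d}$ and use $|\operatorname{Im}m_{sc}|\lesssim y/\sqrt x$. This gives
$$|R_{vw}-m_{sc}(2+x)1_{v=w}|\prec d^{-1/2},\qquad m_{sc}(2+x)=1-\sqrt x+O(x).$$

Indicating the scale by a subscript, we have $R_x-2R_{2x}+R_{3x}\preceq2x^2R_x^3$. The left side has diagonal entries $\gtrsim\sqrt x$, because $2\sqrt2>1+\sqrt3$. This bounds $\operatorname{tr}R^3$ from below, and $R^2\succeq xR^3/2$ does the same for $\operatorname{tr}R^2$. The estimates for $R^{(a)}$ follow from (8). ∎

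We will also use an elementary moment calculation. If a symmetric matrix $B$ is independent of $h=He_a$, then, conditionally on $B$,
$$\mathbb E\,h^TBh=\frac1n\sum_lB_{ll},\qquad \operatorname{Var}(h^TBh)\lesssim\frac{\|B\|_F^2}{n^2}+\frac1{nd}\sum_lB_{ll}^2. \tag{9}$$
Here $l$ runs over the side opposite to $a$. Since $G$ is square, every function of $H$ has the same trace on the two sides.

### 3.3 A primal solution built from the noise

Powers of $R$ nearly reproduce the noise on the observed entries.

**Lemma 3.2.** *For $\ell=2,3$, the matrix $F=2nR^\ell/\operatorname{tr}R^\ell$ satisfies*
$$\big\|G-\tfrac{\sqrt d}2P_DF^{UR}\big\|_F^2\lesssim N(x+\xi),$$
*where $\xi\ge0$ and $\mathbb E\xi\lesssim\delta$.*

*Proof.* We regard resolvents as functions of $z$, and measure such functions by
$$[f]=|f|+x^{1/2}|f'|+x^{3/2}|f''|\quad\text{at }z=2+x.$$
Then $[fg]\lesssim[f][g]$ and $[R_{vw}]\lesssim1$. Put $\bar m=\operatorname{tr}R/2n$ and $\mu=1/(z-\bar m)$, so that $[\mu]\lesssim1$.

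The three matrices $R^{(a)}$, $x^{1/2}(R^{(a)})^2$ and $x^{3/2}(R^{(a)})^3$ have bounded diagonals and squared Frobenius norms $O(nx^{-3/2})$. By (8), the conditional mean of $h^TR^{(a)}h$ differs from $\bar m$ by $\sum_lR_{la}^2/(nR_{aa})$. By Cauchy–Schwarz, this difference has size $O(1/(nx))$ in $[\cdot]$. Since $R_{aa}-\mu=R_{aa}\mu\,(h^TR^{(a)}h-\bar m)$, (9) gives
$$\mathbb E[R_{aa}-\mu]^2\lesssim\frac1{nx^{3/2}}+\frac1d\lesssim\delta.$$

For $b\sim a$, (8) also gives
$$R_{ab}-\mu^2H_{ab}=H_{ab}\big(R_{aa}R_{bb}-\mu^2-R_{ab}^2\big)+R_{aa}\sum_{l\ne b}R^{(a)}_{bl}h_l.$$
Lemma 3.1 implies $[R_{ab}^2]\lesssim\sqrt x$. The last sum is independent of the event $b\sim a$, so its squared size, summed over $b\sim a$, has expectation $O(px^{-3/2})=O(\delta)$. Hence
$$\sum_{a\sim b}[R_{ab}-\mu^2H_{ab}]^2\lesssim n(x+\xi),\qquad\mathbb E\xi\lesssim\delta.$$

Now read off the derivative of order $\ell-1$, and use the lower bound on $\operatorname{tr}R^\ell$. It follows that $P_DF^{UR}$ is within squared distance $O(n(x+\xi))$ of a multiple of $G$. Finally,
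$$\frac{\operatorname{tr}(HF)}{2n}=2+x-\frac{\operatorname{tr}R^{\ell-1}}{\operatorname{tr}R^\ell}=2+O(\sqrt x),$$
so the closest multiple is $(2+O(\sqrt x))G/\sqrt d$. ∎

**Lemma 3.3.** *Let $\Gamma=\operatorname{tr}\big(((2+\eta)I-H)X\big)\ge0$. Then*
$$\mathbb E\|Q-\theta G\|_F^2\lesssim\eta N,\qquad\mathbb E\|E\|_F^2\lesssim\eta n,\qquad\mathbb E\Gamma\lesssim\eta n\sqrt d.$$
*Moreover, $\operatorname{tr}(SR^2)\le2n(1+C\sqrt x)$ except with probability $O(\eta/x)$.*

*Proof.* Let $X_M\succeq0$ be formed from $M$ as $X$ was from $\hat W$. By (2), $\operatorname{tr}X_M\lesssim n\sqrt k\le\delta n\sqrt d$. Take $X_1=X_M+\beta F$.

We evaluate $J(X_1)-J(X)$ by (5) with $Q_0=\theta G$, and bound it from below by (6). Using Lemma 3.2 and $\operatorname{tr}X\lesssim n\sqrt d$, we obtain
$$\tfrac12\|Q-\theta G\|_F^2+\tfrac\lambda4\Gamma+\tfrac{\lambda\beta}4\operatorname{tr}(SF)\le\tfrac{\lambda\beta}4\operatorname{tr}\big((2I-H)F\big)+CN(x+\xi).$$
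Here $\lambda\beta=\theta(1-\theta)d$.

For $\ell=3$ and $x=\eta$, the trace on the right is $O(\eta n)$. This proves the three expectation bounds. For $\ell=2$, we get $\operatorname{tr}(SR^2)\le\operatorname{tr}R+Cn(x+\xi)/\sqrt x$. Markov's inequality for $\xi$ finishes the proof. ∎

## 4 Adding one observation

Let
$$\Delta=\hat W-M,\qquad\kappa=\|\Delta\|_F^2/n^2,\qquad\bar\kappa=\mathbb E\kappa.$$
Let $i$ be a uniformly random row and $j$ a uniformly random column, independent of each other and of the data. We call an event *rare* if its probability is $\prec(\eta+\bar\kappa)/x$. For example, $(i,j)\in D$ is rare.

### 4.1 A lower bound from the dual

Let $V(g)$ be the optimal value when the entry $(i,j)$ is observed with value $M_{ij}+g$ and all other data are unchanged. The function $V$ is convex, and $V'(g)$ is the dual variable of that entry. Define
$$\zeta^2=\mathbb E_{g\sim N(0,1)}\big(V'(g)-\theta g\big)^2.$$
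By the independence of the observations and Lemma 3.3,
$$\mathbb E\zeta^2=\mathbb E\|Q-\theta G\|_F^2/N\lesssim\eta.$$

Suppose that $(i,j)\notin D$. Then $V$ attains its minimum $J^*$ at $\Delta_{ij}$. Integrating $V'$ and applying Cauchy–Schwarz gives
$$V(g)-J^*\ge V(g)-V(0)\ge\tfrac\theta2g^2-C\zeta\sqrt{|g|},\qquad|g|\le1. \tag{10}$$
Also $gV'(g)\le0$ for $g$ between $0$ and $\Delta_{ij}$, so
$$\zeta^2\gtrsim\min(|\Delta_{ij}|,1)^3. \tag{11}$$

### 4.2 An upper bound from the primal

We will fit the new observation by moving $Z$ along the vectors $r_v=Re_v$. By (6), the price of this move is governed by $r_v^TSr_v$.

**Lemma 4.1.** *Outside a rare event, $r_v^TSr_v\le1+C\sqrt x$ for $v=i,j$.*

*Proof.* By symmetry, take $v=i$. Put $h=He_i$ and $\rho=R^{(i)}h$. By (8),
$$r_i^TSr_i=R_{ii}^2\big(2-2h^T\rho-2e_i^TE\rho+\rho^TS\rho\big),\qquad h^T\rho=1+O(\sqrt x).$$
The vector $Ee_i$ has $O(d)$ nonzero entries, and $\|\rho\|_\infty\prec d^{-1/2}$. Thus $|e_i^TE\rho|\prec\|Ee_i\|$, and by Lemma 3.3 this term exceeds $\sqrt x$ only rarely. It remains to bound $\rho^TS\rho$.

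*Removing the dependence on $h$.* Let $S^\circ$ be the matrix $S$ for the instance with row $i$ unobserved. It is independent of $h$. Deleting the observations of a row has the same effect on the dual as setting them to zero. The Lipschitz property therefore gives $\|S-S^\circ\|_F\lesssim1$.

Since $S-S^\circ$ is supported on edges, $|\rho^T(S-S^\circ)\rho|^2\lesssim\sum_{a\sim b}\rho_a^2\rho_b^2$. Edges at $i$ do not contribute. The expectation of this sum over $h$ is at most a constant times
$$\sum_{a\sim b}\Big(\frac1{n^2x}+\frac1{nd}\sum_l(R^{(i)}_{al})^2(R^{(i)}_{bl})^2\Big)\prec\frac px+\frac1{d\sqrt x}\lesssim\delta.$$
So the difference exceeds $\sqrt x$ only rarely.

*The independent part.* We have $\rho^TS^\circ\rho=h^TBh$, where $B=R^{(i)}S^\circ R^{(i)}\succeq0$. The matrix $R-R^{(i)}$ has trace norm $O(x^{-1/2})$, and $\|R\|\|R\|_F\lesssim\sqrt n\,x^{-5/4}$. The column-side traces of $B$ and $RSR$ therefore differ by
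$$O(x^{-3/2}+\sqrt n\,x^{-5/4})=O(n\sqrt x).$$

The matrix $R\operatorname{diag}(I,-I)R$ is block diagonal with trace zero, so it is orthogonal to $S$. Hence the column-side trace of $RSR$ equals $\operatorname{tr}(SR^2)/2$. By Lemma 3.3, outside a rare event the conditional mean of $h^TBh$ is at most $1+C\sqrt x$.

This last condition is independent of $h$. When it holds, (9) and $0\le B_{ll}\lesssim x^{-1/2}$ bound the conditional variance by a constant times
$$\frac1{nx^{5/2}}+\frac1{d\sqrt x}\lesssim\delta.$$
Chebyshev's inequality completes the proof. ∎

**Discarding large eigenvalues.** The columns of $Z$ are orthogonal eigenvectors of $X$. Obtain $Z'$ by setting to zero those with eigenvalue above $n/\sqrt d$, and let $X'=Z'Z'^T=ZZ'^T$. The singular values of $\hat W$ after the first $k$ have squares summing to at most $n^2\kappa$. Together with (2) and (4), this gives
$$\|X'\|_F^2\lesssim n^2(\kappa+\delta),\qquad\operatorname{tr}(X-X')\lesssim n\sqrt d\,(\kappa+\delta),\qquad(X'^2)_{vv}\lesssim n. \tag{12}$$

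For a fixed constant $C_1$, call $w\in\ker S$ *admissible* if
$$0\le w_i\le1,\qquad|w_j|\le\sqrt x,\qquad\|w\|^2\le\eta^{-1/2},\qquad\sum_{a\sim b}w_a^2(X'_{bj})^2\le C_1d\sqrt x.$$
The zero vector is always admissible.

**Lemma 4.2.** *Outside a rare event, $(i,j)\notin D$ and, for all admissible $w$ and all $|u|\le1$,*
$$V(\Delta_{ij}+u)-J^*\le\frac{u^2}2\Big(\theta+C\sqrt x-\theta(1-\theta)w_i+w_i^2\Big). \tag{13}$$

*Proof.* Outside a rare event, the conclusion of Lemma 4.1 holds, and so do the estimates
$$X'_{jj}=\beta(1+O(\sqrt x)),\qquad|X'_{ij}|\le\sqrt{xd},\qquad\sum_{a\sim b}R_{ai}^2(X'_{bj})^2\le d\sqrt x,$$
together with their counterparts with $i$ and $j$ exchanged. These follow from Markov's inequality, (4), (12) and Lemma 3.3. For the last one, note that the average of the sum over $i,j$ is $O(x^{-1/2}d\,\|X'\|_F^2/n^2)$.

Let $z_v=Z'^Te_v$ and $t=u/\sqrt d$, and set
$$\Xi=(r_i+w)z_j^T+r_jz_i^T,\qquad X_1=(Z+t\Xi)(Z+t\Xi)^T.$$
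By (6), the left side of (13) is at most
$$\tfrac12\big(u-(X_1-X)_{ij}\big)^2+\tfrac\lambda4\operatorname{tr}(SX_1)+\tfrac12\|P_D(X_1-X)^{UR}\|_F^2.$$
We bound the three terms in turn.

The new entry changes by
$$(X_1-X)_{ij}=t\beta(2+w_i)+O(\sqrt x|u|)=(1-\theta)(1+w_i/2)u+O(\sqrt x|u|).$$
So the first term is at most $\frac{u^2}2\big(\theta^2-\theta(1-\theta)w_i+w_i^2+C\sqrt x\big)$.

Since $SZ=0$ and $Sw=0$, the second term equals
$$\frac{\lambda t^2}4\big(X'_{jj}\,r_i^TSr_i+X'_{ii}\,r_j^TSr_j+2X'_{ij}\,r_i^TSr_j\big)\le\frac{u^2}2\big(\theta(1-\theta)+C\sqrt x\big).$$

In the third term, the part of $X_1-X$ that is linear in $t$ contributes $O(t^2d\sqrt x)=O(u^2\sqrt x)$. The quadratic part contributes at most
$$t^4\|\Xi\|_F^4\lesssim\frac{u^2}{d\eta}\le u^2\sqrt x,$$
by (2). Adding the three bounds gives (13). ∎

### 4.3 Large entries

Comparing (10) with (13) will control the typical entries of $\Delta$. A few large entries could still dominate $\kappa$, and they require a separate argument. Put $L=\log n$.

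**Lemma 4.3.** $\ \mathbb E\big[\Delta_{ij}^2\,1\{|\Delta_{ij}|>L^5\}\big]\prec\eta$.

*Proof.* Let $\tau=C\sqrt d$ bound the diagonal of $X$, and hence the entries of $\hat W$. Fix $T\in[L^4,\tau]$ and put $m=\lceil L^2\tau^2/T^2\rceil$. For a tuple $\omega=(\omega^1,\dots,\omega^{2m})$ of vectors in the cube $[-L,L]^{2n}$, define
$$A(\omega)=\frac\tau m\sum_{l=1}^m\big(\omega^{2l-1}(\omega^{2l})^T\big)^{UR},\qquad\Omega(\omega)=\{(a,b):|A(\omega)_{ab}|>T\}.$$
Let $\pi_G$ be the density under which the $\omega^l$ are independent, each with density proportional to $\exp\big(-\tfrac12v^T((2+\eta)I-H)v\big)$ on the cube. This prior is defined for every $G$.

*Stability of the prior.* Fix $\omega$ and a set $\Omega$ of positions. Let $G'$ be $G$ with its entries in $\Omega$ set to zero. Given $G'$, the exponent in $\pi_G(\omega)$ has mean equal to the exponent in $\pi_{G'}(\omega)$. The conditional mean of each of the $2m$ normalizing constants exceeds its value at $G'$ by a factor of at most
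$$\big(1-p+pe^{L^4/2d}\big)^{|\Omega|}\le e^{p|\Omega|L^4/d}.$$
Since $2mL^4/d\le1/2$, two applications of Jensen's inequality give
$$\mathbb E[\pi_G(\omega)\mid G']\ge e^{-p|\Omega|/2}\,\pi_{G'}(\omega).$$
Therefore
$$\mathbb E\big[\pi_G(\omega)1\{D\cap\Omega=\emptyset\}\big]=(1-p)^{|\Omega|}\,\mathbb E\pi_{G'}(\omega)\le e^{-p|\Omega|/2}\,\mathbb E\pi_G(\omega).$$

Apply this to $\Omega=\Omega(\omega)\setminus\Phi$ for every set $\Phi$ of positions. Multiply by $n^{-3|\Phi|}e^{p|\Omega|/2}$, sum over $\Phi$, and integrate over $\omega$. Keeping only the term $\Phi=D\cap\Omega(\omega)$ on the left, we find
$$\mathbb E\int\pi_G(\omega)\exp\big(\tfrac p2|\Omega(\omega)|-4L\,|D\cap\Omega(\omega)|\big)\,d\omega\le2. \tag{14}$$
With overwhelming probability, the integral is thus at most $e^{L^2}$.

*Approximating the solution.* Take $R$ at scale $x=\eta$. Independently for each $l$, draw $\gamma^l\sim N(0,X/\tau)$, and then draw $\omega^{2l-1}$ and $\omega^{2l}$ independently from $N(\gamma^l,R)$. By convexity, this law has relative entropy at most $m\Gamma/\tau$ with respect to $N(0,R)^{\otimes2m}$.

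All coordinates have variance at most 3, and $A(\omega)$ has mean $\hat W$. By Bernstein's inequality, with probability at least $1/2$ every $\omega^l$ lies in the cube and $\max|A(\omega)_{ab}-\hat W_{ab}|\le T/2$. Let $\nu$ be the law conditioned on this event. On the cube, $\pi_G$ dominates the density of $N(0,R)^{\otimes2m}$, so
$$\mathrm{KL}(\nu\,\|\,\pi_G)\le2m\Gamma/\tau+2.$$

The Donsker–Varadhan inequality, applied to the integral in (14), now gives
$$\tfrac p2\,\#\{(a,b):|\hat W_{ab}|>2T\}\le4L\,\#\{(a,b)\in D:|\hat W_{ab}|>T/2\}+2m\Gamma/\tau+2+L^2.$$
On $D$ we have $\hat W=M+(1-\theta)G-(Q-\theta G)$. The count on the right is therefore $O(\|Q-\theta G\|_F^2/T^2)$. Multiply by $T^2/N$, sum over dyadic $T$, and apply Lemma 3.3. ∎

### 4.4 Comparing the bounds

**Proposition 4.4.** $\bar\kappa\prec\delta$.

*Proof.* Put $s=n^{-\varepsilon}$. Suppose that $|\Delta_{ij}|\le s$ and that the conclusion of Lemma 4.2 holds. Apply (10) and (13) with $w=0$ at the point $g=s\operatorname{sign}\Delta_{ij}$. This yields
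$$\theta s^2-C\zeta\sqrt s\le(\theta+C\sqrt x)(s-|\Delta_{ij}|)^2,$$
and hence
$$|\Delta_{ij}|\lesssim s\sqrt x+\zeta/\sqrt s.$$

For $Cs\sqrt\eta\le T\le cs$, choose $\sqrt x$ to be a small constant times $T/s$. Using (11) when $|\Delta_{ij}|>s$, we obtain
$$T^2\,\mathbb P(|\Delta_{ij}|>T)\prec s^2(\eta+\bar\kappa)+\eta/s.$$
By (11), we also have $\mathbb P(|\Delta_{ij}|>cs)\lesssim\eta/s^3$. Summing over dyadic $T$, and using Lemma 4.3 above $L^5$, gives
$$\bar\kappa\prec s^2\bar\kappa+\eta/s^3.$$
The first term is absorbed on the left, so $\bar\kappa\prec n^{4\varepsilon}\delta$. The claim follows because $\varepsilon$ can be taken arbitrarily small. ∎

## 5 Constraints and rank

A small value of $\kappa$ forces the trace of $X$ to be spread over many eigenvalues. In the other direction, a large kernel of $S$ would supply vectors $w$ that push the upper bound (13) below the lower bound (10). These two observations determine the rank.

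**Theorem 5.1.** *Under the assumptions of Section 2, for every $\varepsilon_0>0$ the following holds with probability tending to one. Every minimizer $\hat W$ of (1) satisfies*
$$n^{1-\varepsilon_0}p^{3/5}\le\operatorname{rank}\hat W\le n^{1+\varepsilon_0}p^{3/5}.$$
*The same bounds hold for the multiplicity of $\lambda$ as a singular value of the dual solution $Q$.*

*Proof.* Take $\varepsilon<\varepsilon_0/2$ small, and let $\hat W$ be a minimizer with the largest $\kappa$. By Proposition 4.4, $\kappa\le\eta$ with probability tending to one, and then the same bound holds for every minimizer. Rare events now have probability $\prec\eta/x$.

*Lower bound.* By (4), (12) and Lemma 3.3, with probability tending to one every minimizer has $\operatorname{tr}X'\gtrsim n\sqrt d$ and $\|X'\|_F^2\lesssim n^2\eta$. Therefore
$$\operatorname{rank}\hat W\ge\frac{(\operatorname{tr}X')^2}{\|X'\|_F^2}\gtrsim\frac d\eta=n^{1-\varepsilon}p^{3/5}.$$

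*Upper bound.* The multiplicity in the statement is $\dim\ker S$, which bounds the rank of every minimizer. We work on the event $\kappa\le\eta$.

First we remove a few vertices. Put $f_b=(X'^2)_{bb}/n$. By (12), $f_b\lesssim1$ and $\sum_bf_b\lesssim n\eta$. For a large constant $C_2$, let
$$\mathcal B=\Big\{a:\sum_{b\sim a}f_b>C_2d\eta\Big\}.$$
Applying (3) to $\mathcal B$ and the level sets of $f$ gives
$$C_2d\eta|\mathcal B|\lesssim d\eta|\mathcal B|+(|\mathcal B|+n\eta)\log n.$$
Hence $|\mathcal B|\prec n/d\le n\eta^{3/2}$. Let $P$ be the orthogonal projector onto the vectors of $\ker S$ that vanish on $\mathcal B$, and let $K=\operatorname{tr}P$. Since $\dim\ker S\le K+|\mathcal B|$, it suffices to bound $K$.

Next we bound the diagonal of $P$. Let $\alpha$ be a large constant, and suppose that $P_{ii}\ge\alpha^2x\sqrt\eta$. The vector
$$w=\alpha\sqrt x\,Pe_i/P_{ii}$$
has $w_i=\alpha\sqrt x$ and $\|w\|^2\le\eta^{-1/2}$, and it does not depend on $j$. Averaging over $j$ gives
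$$\mathbb E_jw_j^2\le\frac1{n\sqrt\eta}=o(x),\qquad\mathbb E_j\sum_{a\sim b}w_a^2(X'_{bj})^2\le C_2d\sqrt\eta.$$
With $C_1=4C_2$, the vector $w$ is thus admissible for at least half of the columns $j$.

Choose $\alpha$ large and then $x_0$ small, so that the expression in parentheses in (13) is at most $\theta-\sqrt x$. If $|\Delta_{ij}|\le1$, compare (10) and (13) at the point $g=\pm1$ nearest to $\Delta_{ij}$. Outside the rare event of Lemma 4.2, this forces $\zeta\gtrsim\sqrt x$. If $|\Delta_{ij}|>1$, the same conclusion follows from (11). But $\zeta\gtrsim\sqrt x$ is itself rare. The same argument applies to columns, so
$$\mathbb E\Big[1\{\kappa\le\eta\}\;\#\{v:P_{vv}\ge\alpha^2x\sqrt\eta\}\Big]\prec\frac{n\eta}x.$$

Call a vertex $v$ *heavy* if $P_{vv}\ge\alpha^2x_0\sqrt\eta$, and let $\Pi$ be the coordinate projector onto the heavy vertices. Taking $x=x_0$, and also summing over dyadic $x$, we get
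$$\mathbb E\big[1\{\kappa\le\eta\}\operatorname{tr}\Pi\big]\prec n\eta,\qquad\mathbb E\big[1\{\kappa\le\eta\}\,\|(I-\Pi)P\|_F^2\big]\prec n\eta^{3/2}. \tag{15}$$

It remains to show that the kernel cannot concentrate on the heavy vertices. Since $(H+E)P=2P$ and $\|H+E\|\le2$,
$$2K=\operatorname{tr}\big((H+E)P\big)\le\sqrt K\,\Big(\|\Pi(H+E)\Pi\|_F+4\|(I-\Pi)P\|_F\Big). \tag{16}$$

Let $Q^0$ be the dual solution for the same noise and $M=0$. Given $D$, each entry of $Q^0$ is an odd 1-Lipschitz function of a standard Gaussian vector. Gaussian concentration therefore gives $\max|Q^0_{ab}|\prec1$.

Splitting $\Delta$ along the row and column spaces of $M$ gives the standard inequality
$$\|\hat W\|_*\ge\|M\|_*+\|\Delta\|_*-2\sqrt{2k}\,\|\Delta\|_F.$$
So $\Delta$ solves the problem with $M=0$ to within $2\lambda\sqrt{2k}\,\|\Delta\|_F$ of its optimal value. Applying (6) to that problem, and then (2), we get
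$$\|Q-Q^0\|_F^2\lesssim n\sqrt{dk\eta}\le N\eta^{3/2}.$$
Counting the edges between heavy vertices by (3), we conclude that
$$\|\Pi(H+E)\Pi\|_F^2\prec n\eta^{3/2}+\frac{p(\operatorname{tr}\Pi)^2+\operatorname{tr}\Pi}d.$$

Combine this with (15), (16) and Markov's inequality. With probability tending to one, $\dim\ker S\le n^{\varepsilon/2}\cdot n\eta^{3/2}=n^{1+2\varepsilon}p^{3/5}$. ∎

The theorem applies directly to constraint generation. Suppose that the spectral constraint in the dual is replaced by $r$ constraints $\|Qb^l\|\le\lambda$ with $\|b^l\|=1$. As shown in [1], this amounts to searching over $W=\sum_{l\le r}v^l(b^l)^T$ with penalty $\lambda\sum_l\|v^l\|$.

If the relaxed problem has value $J^*$, then its primal solution is a minimizer of (1) of rank at most $r$. Conversely, the right singular vectors of any minimizer give a relaxation with value $J^*$. Hence, with probability tending to one, the least number of constraints that makes the relaxation exact is $n^{1+o(1)}p^{3/5}$.

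## 6 Discussion

Below the noise level, the rank of the optimum is determined by the sampling rate and not by the signal. An exact factorized solution stores $n^{2+o(1)}p^{3/5}$ numbers, which exceeds the size of the sparse dual by a factor of about $p^{-2/5}$. The Barvinok–Pataki bound overestimates the rank by a factor of about $p^{-1/10}$. The theorem concerns exact minimizers, and approximate solutions may have much smaller rank.

Several cases are not covered. We treated square matrices and Gaussian noise, and we determined the exponent but not the leading constant. The constants in the proof deteriorate as $\theta$ approaches $0$ or $1$. We expect the same exponent for every polynomial degree $d$, but have not proved it below $n^{3/8}$. For the smallest degrees, a proof would need an approximation of the dual solution that is more accurate than $\theta G$.
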